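# Exploration Is a Barrier: The Price of Replicability in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable learner must return the same answer on two independent runs that share a random seed. Hopkins, Liu, Ye and Yoshida asked whether exploration makes this requirement more expensive, and found that in short-horizon tabular MDPs it largely does not. We show that in general it does, and we determine by how much in two standard models of reinforcement learning with large state spaces.

To compete with an arbitrary policy class $\Pi$, with two actions, horizon $H$ and small error $\varepsilon$, a $\rho$-replicable learner needs
$$\Theta\left(\Big(\frac{2^H}{H}+\frac1{\rho^2}\Big)\frac{\log^2|\Pi|}{\varepsilon^2}\right)$$
episodes in the worst case, with no logarithmic slack. The cost of exploration thus multiplies the quadratic cost of replicability. This holds even in deterministic MDPs, where a generative model makes replicability free.

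For an arbitrary model class $\mathfrak M$, every $N$-episode algorithm can be made replicable using $O(N\rho^{-2}\log|\mathfrak M|)$ episodes, and this is optimal up to a logarithmic factor. The overhead can be exponential in the horizon, even for classes that are easy to learn privately. The batch equivalence between privacy and replicability therefore fails under exploration.

## 1 Introduction

Two groups that train an agent in the same environment rarely obtain the same policy. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] proposed a strict remedy: an algorithm is *replicable* if two runs with a common seed and independent data usually have identical outputs.

In supervised learning, the worst-case price of this guarantee is known. Competing with a finite class $\Pi$ takes $O(\varepsilon^{-2}\log|\Pi|)$ examples ordinarily and $\tilde\Theta(\rho^{-2}\varepsilon^{-2}\log^2|\Pi|)$ examples replicably [BGH+23, HLYY25]. Reinforcement learning (RL) adds two difficulties. The agent sees only the consequences of its own actions, and it cannot choose its states.

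Hopkins, Liu, Ye and Yoshida [HLYY25] asked whether exploration is a barrier to replicability, and noted that no lower bound separated episodic access from a generative model. For short-horizon MDPs with $S$ states and $A$ actions, they gave an episodic algorithm on $\tilde O(S^2A)$ samples, matching their lower bound for parallel sampling. Their algorithm samples each important state many times, which is impossible when states rarely repeat. This leaves the general form of their question:

> *What does replicability cost when the environment is too large to tabulate?*

We answer this question for agnostic policy search and for model-based learning. In both settings exploration is a barrier. Our main technical contribution is a lower bound method for adaptive algorithms. It shows that a replicable learner must carefully evaluate many policies that it does not output.

### 1.1 Background

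An MDP $M$ has finitely many states, $A$ actions and horizon $H$. We normalize the total reward of an episode to lie in $[0,1]$, and we count episodes. As in [HLYY25], a policy is a sequence of maps $\pi_h$ from states to actions. Its value $V(\pi)=V(\pi,M)$ is its expected total reward.

A *generative model* returns a transition and reward for any requested state, action and step. We call an MDP *deterministic* if its only randomness is the start state, drawn from a known distribution.

**Definition 1.1 (Replicable Policy Estimation).** Let $\mathfrak M$ be a set of MDPs and $\Pi$ a set of policies. An algorithm is an *$(\varepsilon,\delta)$-PAC estimator* if on every $M\in\mathfrak M$, with probability at least $1-\delta$, it outputs a policy of value at least $\max_{\pi\in\Pi}V(\pi)-\varepsilon$. The output need not lie in $\Pi$. The algorithm is *$\rho$-replicable* if on every $M\in\mathfrak M$, two runs with a shared random seed and independent episodes disagree with probability at most $\rho$.

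In *agnostic policy search*, $\Pi$ is finite and $\mathfrak M$ contains all MDPs. In *model-based learning*, $\mathfrak M$ is restricted and $\Pi$ contains all policies.

### 1.2 Our Results

Our main result determines the complexity of replicable policy search up to constant factors.

**Theorem 1.2 (Replicable Policy Search; see Theorems 3.2 and 5.5).** *There are constants $c,C_0>0$ with the following property. Consider two actions, horizon $H\ge5$, $\log|\Pi|\ge C_0H$, $\varepsilon\le c2^{-H/2}$ and $\rho\le1/40$. In the worst case over policy classes of this size, $\rho$-replicable $(\varepsilon,0.1)$-PAC estimation takes*
$$\Theta\left(\Big(\frac{2^H}{H}+\frac1{\rho^2}\Big)\frac{\log^2|\Pi|}{\varepsilon^2}\right)$$
*episodes. The lower bound holds even for deterministic MDPs.*

Without replicability, $O(2^H\varepsilon^{-2}\log|\Pi|)$ episodes suffice [KMN99]. In a deterministic MDP with a generative model, the same number of simulated episodes gives $\rho=0$, because both runs can draw their start states and actions from the seed. Theorem 1.2 therefore separates the two access models. It also rules out adding the costs of ordinary RL and replicable supervised learning: the exploration cost multiplies $\log^2|\Pi|$. It does not multiply $\rho^{-2}$.

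For contextual bandits and learners that output a member of $\Pi$, we obtain the same tight rate with $A/\log A$ in place of $2^H/H$ (Theorems 3.2 and 5.1).

For model-based learning we give a reduction that needs no structural assumption.

**Theorem 1.3 (Universal Reduction; see Theorem 4.1).** *Any $N$-episode algorithm for a finite class $\mathfrak M$ can be made $\rho$-replicable using $O(N\rho^{-2}\log|\mathfrak M|)$ episodes, while its output distribution changes by at most $\rho$ in total variation.*

The reduction is optimal in all three parameters at once, even when a generative model makes the problem easy.

**Theorem 1.4 (Optimality of the Reduction).** *For all integers $N,K\ge1$ and $\rho\le1/100$, there is a class $\mathfrak M$ of two-action MDPs, with $H=O(\log(NK/\rho))$ and $\log|\mathfrak M|=O(KH)$, such that:*

1. *$3N$ episodes suffice to find an optimal policy with probability $0.95$;*
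2. *$O(\rho^{-2})$ generative samples suffice to find one $\rho$-replicably;*
3. *every $\rho$-replicable $(1/4,1/4)$-PAC estimator needs more than $NK/(4000\rho^2)$ episodes.*

With $N=1$ and $\rho=1/100$, the lower bound is $\Omega(2^{H/2})$ while the other two costs are constant.

Finally, private batch algorithms with finite output spaces can be made replicable at roughly quadratic cost [BGH+23]. In [HLYY25] it is suggested that some version of this may hold for MDPs. The version for privacy of the released policy is false.

**Theorem 1.5 (Privacy Does Not Imply Replicability).** *For every $H\ge4$, there is a class of deterministic two-action MDPs of horizon $H$ such that:*

1. *one episode suffices to find an optimal policy, and one generative sample suffices to do so with $\rho=0$;*
2. *for all $\alpha,\beta\in(0,1)$, an $(\alpha,\beta)$-differentially private algorithm finds an optimal policy with probability $0.9$ from $O(\alpha^{-1}\log(2/\beta))$ episodes;*
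3. *every $\frac12$-replicable $(1/4,1/4)$-PAC estimator needs $\Omega(2^{H/4})$ episodes.*

**Remark 1.6.** Our algorithms are not computationally efficient. The lower bounds use restricted policy classes or model classes, and they do not close the tabular gap between $S^2$ and $S^2A$ left in [HLYY25]. Theorem 1.5 makes no claim about joint privacy, which also protects the actions shown to other users.

### 1.3 Our Techniques

**Perturbing to a common target.** We add a small shared exponential bonus to each policy's value, and both runs search for the exact maximizer. Their exploration need not agree. In units of the bonus scale, about $e^x$ policies lie within $x$ of the top. We eliminate policies by exploration while many remain, and by direct evaluation once few remain. Only the second stage needs accuracy proportional to $\rho$.

**Counting candidates.** The lower bound shows that this crowd of candidates is unavoidable. Fix the seed, and let $\Omega_y$ be the set of environments on which policy $y$ is both good and the usual output. Under our prior, a good policy has unusually large rewards. Slightly lowering those rewards therefore moves $\Omega_y$ to a set of much larger prior mass. A learner cannot notice the change until it has played many of the actions of $y$. Summing over $y$, we find that on a typical environment it must examine many policies. If the policies form a random code, these examinations can share few samples.

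**Forcing the output into the class.** A learner might evade this argument by returning a policy outside the code. We append a three-step test that penalizes such policies. The environment encrypts its memory in the state, so the steps of a policy behave like provers who cannot communicate.

**Model classes.** The outputs of an algorithm are samples from one of $|\mathfrak M|$ known distributions. We learn that distribution and apply correlated sampling. For the converse, we build environments that readily reveal some optimal policy but rarely reveal the same one twice.

### 1.4 Further Related Work

**Replicability in RL.** The subject began with [KVYZ23, EHKS23]. The closest work to ours is [HLYY25], and [EHK+25] treats linear MDPs. Work on replicable bandits, such as [EKK+23, DB26], studies regret under the stronger requirement that the action sequence replicate.

**Replicability in batch learning.** Up to logarithms, the $\rho^{-2}$ term of Theorem 1.2 is the supervised lower bound of [HLYY25], which builds on [BGH+23, HIK+24]. The exploration term is, to our knowledge, new. The realizable lower bound of [LMPS26] uses a known marginal and deterministic labels, so it can already be read as a polynomial gap between passive samples and queries. Obtaining replicability from correlated sampling is standard [GKM21, BGH+23, KKMV23].

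**Borrowed tools.** Lemma 3.3 is familiar from exponential-shift clustering [MPVX15], and the density estimator in Section 4 is the averaged Bayes rule of [YB99]. Our prior is a Beta prior, as in fingerprinting arguments [SU17]. The test in Section 5.3 is a long-code proof of proximity [O'D14]. Hiding latent state in rich observations is a standard lower bound device [SDM+21]. Our private learner uses rerandomization, as does the cryptographic separation in [BGH+23].

### 1.5 Open Questions

Does the lower bound of Theorem 1.2 hold for constant $\varepsilon$? Does Theorem 5.1 hold for bandit learners that may output arbitrary policies? Does joint privacy imply replicability with polynomial overhead?

## 2 Preliminaries

Logarithms are natural unless a base is given. Our lower bounds allow the learner unshared coins in addition to the shared seed $\xi$.

**Lemma 2.1 (Usual Outputs).** *Fix the seed and the environment, and let $g_y$ be the probability of output $y$. Two runs disagree with probability $\sum_yg_y(1-g_y)$. For every set $E$ of outputs,*
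$$\sum_{y\in E}\mathbf 1[g_y\ge2/3]\ \ge\ \sum_{y\in E}g_y-3\sum_yg_y(1-g_y).$$

*Proof.* The runs are independent given the seed. For the inequality, note that $g-3g(1-g)=g(3g-2)$ is at most $1$, and is nonpositive for $g<2/3$. ∎

**Lemma 2.2 (Correlated Sampling [RY20, Lemma 7.5]).** *There is a map $\mathrm{CorrSamp}(Q;\xi)$ on distributions over a finite set such that $\mathrm{CorrSamp}(Q;\xi)$ has law $Q$ and*
$$\Pr_\xi[\mathrm{CorrSamp}(Q;\xi)\ne\mathrm{CorrSamp}(Q';\xi)]\le2d_{\rm TV}(Q,Q').$$

A *dictator* on $\{0,1\}^Y$ is a function $f\mapsto f(y)$ with $y\in Y$.

**Lemma 2.3 (Dictator Test [O'D14, Section 7.1]).** *For every finite $Y$, there is a nonadaptive test that queries $P:\{0,1\}^Y\to\{0,1\}$ at three points, each marginally uniform, and always accepts dictators. If $P$ differs from every dictator on at least a $\gamma$ fraction of inputs, the test rejects with probability at least $c\gamma$, for an absolute constant $c>0$.*

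## 3 Replicable Policy Search

**Definition 3.1 (Exploration Cost).** A class $\Pi$ has *exploration cost* $C\ge2$ if there is a fixed way to play one episode that yields, for every $\pi\in\Pi$, an estimate in $[0,C]$ with mean $V(\pi)$.

Every class has exploration cost $A^H$ [KMN99]. Play uniformly random actions. Estimate $V(\pi)$ by $A^H$ times the total reward if all actions agreed with $\pi$, and by zero otherwise.

**Theorem 3.2.** *Let $\Pi$ have exploration cost $C$, and let $\varepsilon,\delta,\rho\in(0,1/2]$. There is a $\rho$-replicable $(\varepsilon,\delta)$-PAC estimator that outputs a member of $\Pi$ and uses*
$$O\left(\Big(\frac C{\log C}+\frac1{\rho^2}\Big)\frac{\log^2(|\Pi|/\delta)}{\varepsilon^2}\right)$$
*episodes.*

Set $L=\log(2|\Pi|/\delta)$ and $\tau=\varepsilon/(3L)$. For $i\ge0$, define
$$x_i=2^i\rho/6,\qquad \eta_i=4^{-i-1},\qquad B_i=1+\lceil e^{2x_i}\log(1/\eta_i)\rceil.$$
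Let $I$ be the least index with $x_I\ge L$. Then $1<x_I<2L$ and $B_I\ge(2|\Pi|/\delta)^2$.

> **Algorithm 1: RepPolicySearch**
>
> 1. From the seed, draw independent standard exponentials $E_\pi$. Define the unknown scores $U(\pi)=V(\pi)/\tau+E_\pi$. Initially all policies survive.
> 2. For $i=I,I-1,\dots,0$:
>    - If more than $B_i$ policies survive, go to Step 3.
>    - Using fresh episodes, estimate each surviving score to within $x_i/4$, with failure probability at most $\eta_i/B_i$ per policy.
>    - Discard every policy whose estimate is more than $x_i/2$ below the largest estimate.
> 3. Output the first survivor.

Let $\pi^\dagger$ maximize $U$, and let $n(x)$ count the policies with $U(\pi)\ge U(\pi^\dagger)-x$.

**Lemma 3.3 (Few Near-Maximizers).** *For all $x\ge0$ and integers $j\ge1$, $\Pr[n(x)>j]\le(1-e^{-x})^j$.*

*Proof.* We may assume $j<|\Pi|$. Condition on which policies have the $j$ largest scores, and on all remaining scores. Let $u$ be the largest remaining score. By memorylessness, the top scores are independent, and each is $\max\{u,V(\pi)/\tau\}$ plus a standard exponential. The event $n(x)>j$ requires all of them to be at most $u+x$. ∎

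*Proof of Theorem 3.2.* Call level $i$ *good* if its estimates are computed and accurate. If levels $I,\dots,i$ are good, then $\pi^\dagger$ survives them, and every survivor has score at least $U(\pi^\dagger)-x_i$.

**Correctness.** With probability at least $1-\delta/2$, every $E_\pi$ is at most $L$. Level $I$ is always executed, and it fails with probability at most $|\Pi|/B_I\le\delta/2$. Outside these failure events, every survivor has value at least
$$\max_\pi V(\pi)-\tau(x_I+L)\ge\max_\pi V(\pi)-\varepsilon.$$

**Replicability.** It suffices to show that one run outputs $\pi^\dagger$ except with probability $\rho/2$. Level $I$ fails with probability at most $\eta_I\le4x_I\eta_I$.

Suppose $i<I$ is the first level that is not good. At most $n(2x_i)$ policies enter it. If $n(2x_i)=1$, the output is $\pi^\dagger$ regardless. By Lemma 3.3, the size limit is exceeded with probability at most
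$$(1-e^{-2x_i})^{B_i}\le2x_i\exp\big(-(B_i-1)e^{-2x_i}\big)\le2x_i\eta_i.$$
The probability that $n(2x_i)\ge2$ and some estimate at level $i$ fails is also at most $2x_i\eta_i$.

If all levels are good, the output is $\pi^\dagger$ unless $n(x_0)\ge2$. The total failure probability is therefore at most
$$x_0+\sum_{i\ge0}4x_i\eta_i=3x_0=\rho/2.$$

**Sample complexity.** Level $i$ estimates values to accuracy $\tau x_i/4\le1$. We can either run each survivor directly or average the estimates of Definition 3.1, whose variance is at most $C$. By the Hoeffding and Bernstein inequalities, the cheaper option costs $O(w_i/\tau^2)$ episodes, where
$$w_i=\min\{C,\ e^{2x_i}(i+1)\}\cdot\frac{x_i+i+1}{x_i^2}.$$
Write $b=\log(6/\rho)$, so that $i+1=O(x_i+b)$. We sum $w_i$ over three ranges.

- Levels with $x_i\le1$ contribute $O(\rho^{-2}\sum_i(i+1)^24^{-i})=O(\rho^{-2})$.
- Levels with $1<x_i\le\frac18\log C$ contribute $O(C^{1/4}b^2)=O(\sqrt C+b^4)$.
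- The remaining levels contribute $O(C/\log C+Cb/\log^2C)$.

If $b\le\log C$, the last term is $O(C/\log C)$. Otherwise $C<6/\rho$, and it is $O(\rho^{-2})$. Hence $\sum_iw_i=O(C/\log C+\rho^{-2})$. ∎

## 4 Proof of Theorem 1.3: Replicable Learning of Model Classes

This section uses neither the Markov property nor the reward structure.

**Theorem 4.1.** *Let $2\le|\mathfrak M|<\infty$. Let $\mathcal L$ be an $N$-episode algorithm with finitely many possible outputs, and let $Q_M$ be its output law on $M$. There is a $\rho$-replicable algorithm that uses $N\lceil8\rho^{-2}\log|\mathfrak M|\rceil$ episodes and whose output law on each $M\in\mathfrak M$ is within $\rho/4$ of $Q_M$ in total variation.*

*Proof.* Run $\mathcal L$ independently $R=\lceil8\rho^{-2}\log|\mathfrak M|\rceil$ times. Consider the mixture
$$\bar Q=\frac1{|\mathfrak M|}\sum_{M'\in\mathfrak M}Q_{M'}^{\otimes R}.$$
Let $\hat Q_j$ be the conditional law under $\bar Q$ of output $j$, given the first $j-1$ observed outputs. Set $\hat Q=R^{-1}\sum_j\hat Q_j$, and return $\mathrm{CorrSamp}(\hat Q;\xi)$ using a fresh part of the seed.

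On environment $M$, convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(Q_M\|\hat Q)\le\frac1R\sum_j\mathbb E\,\mathrm{KL}(Q_M\|\hat Q_j)=\frac1R\mathrm{KL}(Q_M^{\otimes R}\|\bar Q)\le\frac{\log|\mathfrak M|}R.$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,d_{\rm TV}(Q_M,\hat Q)\le\rho/4$. This proves the claim about the output law. For two runs, the triangle inequality gives $\mathbb E\,d_{\rm TV}(\hat Q,\hat Q')\le\rho/2$, and Lemma 2.2 gives replicability. ∎

**Corollary 4.2 (Parametric Classes).** *Let $d\ge1$ and $D\ge2$. Suppose that for every $\gamma\in(0,1)$ there is a net of at most $(D/\gamma)^d$ environments with the following property: each $M\in\mathfrak M$ has a neighbor in the net whose episode law is within $\gamma$ in total variation, under every history-dependent strategy. Then every $N$-episode algorithm with finitely many outputs can be made $\rho$-replicable using $O(Nd\rho^{-2}\log(NdD/\rho))$ episodes, while its output law changes by at most $\rho$.*

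*Proof.* Apply Theorem 4.1 to the net with parameter $\rho/2$. Replacing $M$ by its neighbor changes the law of any $n$ episodes by at most $n\gamma$. An inverse polynomial choice of $\gamma$ makes $NR\gamma\le\rho/4$, which suffices for both conclusions. ∎

For example, the learner of [LCSJ22] for weakly revealing POMDPs becomes replicable with polynomial overhead.

## 5 Lower Bounds for Replicable Policy Search

We begin with contextual bandits. In each episode the learner sees a uniform context $s\in[S]$, chooses $a\in[A]$, and receives a Bernoulli reward. A policy is a word $y\in[A]^S$.

**Theorem 5.1 (Contextual Bandits).** *There is a constant $C_0$ such that the following holds. Let $A\ge2$, let $\ell\ge C_0\log A$ be an integer, and let $S=A\ell$ and $\varepsilon\le1/(140\sqrt A)$. There is a class $Y\subseteq[A]^S$ with $|Y|\le2^\ell$ such that, for $\rho\le1/20$, every $\rho$-replicable $(\varepsilon,1/4)$-PAC estimator with outputs in $Y$ needs*
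$$\Omega\left(\Big(\frac A{\log A}+\frac1{\rho^2}\Big)\frac{\ell^2}{\varepsilon^2}\right)$$
*episodes.*

### 5.1 The Hard Instance

Define
$$v=6400A\varepsilon^2\le\tfrac13,\qquad\lambda=1/v-1,\qquad G=2S\varepsilon=\ell\sqrt{Av}/40.$$
Since $\lambda\ge2/(3v)$, we have
$$\lambda G\ge\frac{\ell}{4800\,\varepsilon},\qquad\frac{\lambda G^2}S\ge\frac\ell{2400}.\tag{1}$$

An environment is a vector $\theta\in\mathbb R^{[S]\times[A]}$. The reward for $(s,a)$ is $(1+r)/2$, where $r\in\{\pm1\}$ has probability $e^{r\theta_{s,a}}/(2\cosh\theta_{s,a})$. Thus
$$V(y)=\frac12+\frac{D_y(\theta)}{2S},\qquad D_y(\theta)=\sum_s\tanh\theta_{s,y(s)}.$$

Under the prior $\nu$, the coordinates are independent with density proportional to $(\cosh x)^{-\lambda}$. The variable $\mu=\tanh\theta_{s,a}$ is then symmetric, and $\mu^2\sim\mathrm{Beta}(1/2,\lambda/2)$. In particular, $\mathbb E\mu^2=v$ and $\mathbb E\mu^4\le3v^2$.

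We need a code that usually contains a good word, but in which no strategy imitates many words at once.

**Lemma 5.2 (The Code).** *There is a set $Y\subseteq[A]^S$ with $|Y|\le2^\ell$ such that:*

1. *$\Pr_{\theta\sim\nu}[\max_{y\in Y}D_y(\theta)\ge2G]\ge0.9$;*
2. *for any $A^2$ distinct words of $Y$ and any $z\in[A]^S$, the total number of positions at which these words agree with $z$ is less than $6A^2\ell$.*

*Proof.* Draw $2^\ell$ independent uniform words.

For a fixed $z$ and fixed $A^2$ indices, the number of agreements is binomial with mean $A^2\ell$. By the Chernoff bound, it reaches $6A^2\ell$ with probability at most $2^{-6A^2\ell}$. There are at most $2^{A^2\ell}A^S\le2^{2A^2\ell}$ choices. So property 2 fails with probability at most $2^{-4A^2\ell}$.

For property 1, split the contexts into $\ell$ blocks of size $A$, and hold a knockout tournament among the words. A match in round $j$ is won by the word with the larger contribution to $D_y$ from block $j$. Ties are broken by bracket position.

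Reveal the parameters and symbols of block $j$ only in round $j$. Indexed by bracket position, the data of different rounds are independent. The position of the champion's match in round $j$ depends only on later rounds. The champion's $\ell$ block scores are therefore independent copies of $\max\{Z,Z'\}$, where $Z,Z'$ are the scores in one fixed match.

The difference $Z-Z'$ is a sum of $A$ independent symmetric variables, each with second moment in $[v,2v]$ and fourth moment at most $12v^2$. Hence $\mathbb E(Z-Z')^2\ge Av$ and $\mathbb E(Z-Z')^4\le24A^2v^2$. Hölder's inequality gives
$$\mathbb E\max\{Z,Z'\}=\tfrac12\mathbb E|Z-Z'|\ge\frac{(Av)^{3/2}}{2\sqrt{24}\,Av}\ge\frac{\sqrt{Av}}{10}.$$
The champion's total score thus has mean at least $4G$ and variance at most $2\ell Av$. By Chebyshev's inequality, it is below $2G$ with probability at most $800/\ell\le0.01$. By Markov's inequality, property 1 holds for at least $90\%$ of codes. ∎

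Fix this code and an estimator using $n$ episodes. For each seed, let $g_y(\theta)$ be the probability of output $y$, and put
$$\Omega_y=\{\theta:\ D_y(\theta)\ge G,\ \ g_y(\theta)\ge2/3\}.$$
If the best word has score at least $2G$, then every $\varepsilon$-optimal word has score at least $G$. Lemma 2.1 therefore gives
$$\mathbb E_\xi\sum_y\nu(\Omega_y)\ge0.9-0.25-3\rho\ge\tfrac12.\tag{2}$$

### 5.2 Proof of Theorem 5.1: Counting Candidates

Let $\mathbf 1_y$ be the indicator vector of $\{(s,y(s)):s\in[S]\}$. We also write $\nu$ for the prior density. Since $(\log\cosh)''\le1$,
$$\log\cosh(x-t)\le\log\cosh x-t\tanh x+t^2/2.\tag{3}$$

**Lemma 5.3 (The Exploration Term).** $n=\Omega(A(\lambda G)^2/\log A)$.

*Proof.* Set
$$k=24\log A\ge16,\qquad t=\frac{2k}{\lambda G},\qquad m=\Big\lfloor\frac k{4t^2}\Big\rfloor=\Big\lfloor\frac{(\lambda G)^2}{16k}\Big\rfloor.$$
By (1), $t\le G/S$ when $C_0$ is large. Suppose for contradiction that $n\le Am/12$. Padding with unused episodes, we may assume $n=\lfloor Am/12\rfloor$.

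Draw all contexts in advance, and call them *balanced* if each occurs at most $2n/S$ times. By (1) and the bound on $\varepsilon$, we have $n/S=\Omega(\ell)$. So for large $C_0$, balance fails with probability at most $Se^{-n/(3S)}\le0.01$.

An episode *hits* $y$ if its context is $s$ and its action is $y(s)$. Let $\mathcal E_y$ be the event that the contexts are balanced, and that $y$ is either hit at least $m$ times or output.

**At most $A^2$ of these events occur.** Suppose the contexts are balanced and $A^2$ words are each hit at least $m$ times. Let $z(s)$ be their most common symbol at $s$. No action at $s$ hits more of these words than $z(s)$ does. By Lemma 5.2,
$$A^2m<\frac{2n}S\cdot6A^2\ell=12An\le A^2m,$$
which is impossible. So fewer than $A^2$ words are hit $m$ times, and the output adds at most one event.

**The shift increases prior mass.** Fix a seed and $\theta\in\Omega_y$, and let $\theta'=\theta-t\mathbf 1_y$. By (3),
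$$\log\frac{\nu(\theta')}{\nu(\theta)}\ge\lambda\Big(tD_y(\theta)-\frac{St^2}2\Big)\ge\frac{\lambda tG}2=k.\tag{4}$$

**The shift is hard to detect.** Stop the run at the $m$-th hit of $y$, or at its end if there are fewer hits. The contexts, the learner's coins and the stopped run determine $\mathcal E_y$.

Let $X$ be the sum of $r-\tanh\theta_{s,y(s)}$ over the hits of the stopped run. Under $\theta$ this is a stopped martingale with $\mathbb EX^2\le m$. Hence
$$\Pr_\theta[\mathcal E_y\text{ and }X\le3\sqrt m]\ge\tfrac23-0.01-\tfrac19>\tfrac12.$$
By (3), on this event the log-likelihood ratio of the stopped run under $\theta$ against $\theta'$ is at most
$$tX+\frac{mt^2}2\le\frac32\sqrt k+\frac k8\le\frac k2.$$
It follows that
$$\Pr_{\theta'}[\mathcal E_y]\ge\tfrac12e^{-k/2}.\tag{5}$$

**Conclusion.** Translation preserves Lebesgue measure, so (4) and (5) give
$$\mathbb E_{\theta'\sim\nu}\Pr_{\theta'}[\mathcal E_y]\ge\int_{\Omega_y}\Pr_{\theta-t\mathbf 1_y}[\mathcal E_y]\,\nu(\theta-t\mathbf 1_y)\,d\theta\ge\tfrac12e^{k/2}\nu(\Omega_y).$$
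Sum over $y$ and average over the seed. By (2), the expected number of events $\mathcal E_y$ that occur is at least $e^{k/2}/4=A^{12}/4>A^2$. This is a contradiction. ∎

**Lemma 5.4 (The Replicability Term).** $n\ge(\lambda G/(56\rho))^2$.

*Proof.* Let $\partial_y$ denote differentiation in direction $\mathbf 1_y$. The derivative of the log-likelihood of a run is the sum $X$ above, now taken over all hits. Its second moment is at most $n$, so $|\partial_yg_y|\le\sqrt n$. Also $0\le\partial_yD_y\le S$.

Let $\mathrm{clip}$ truncate to $[0,1]$, and define the bounded Lipschitz function
$$F_y=\mathrm{clip}(3g_y-1)\cdot\mathrm{clip}(2D_y/G-1).$$
It equals $1$ on $\Omega_y$ and vanishes where $D_y\le0$. Since $\partial_y\log\nu=-\lambda D_y$, integration by parts gives
$$\lambda G\,\nu(\Omega_y)\le\lambda\,\mathbb E_\nu[D_yF_y]=\mathbb E_\nu[\partial_yF_y].$$
We have $g(1-g)\ge2/9$ on $[1/3,2/3]$, and $\mathrm{clip}(3g-1)\le3g/2$. So almost everywhere,
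$$\partial_yF_y\le14\sqrt n\,g_y(1-g_y)+3g_yS/G.$$
Sum over $y$, average over the seed, and use (2) and Lemma 2.1:
$$\lambda G/2\le14\sqrt n\,\rho+3S/G.$$
By (1), $3S/G\le\lambda G/4$ for large $C_0$, and the lemma follows. ∎

Lemmas 5.3 and 5.4, together with (1), prove Theorem 5.1.

### 5.3 From Bandits to Deterministic MDPs

We now remove the requirement that the output lie in the class.

**Theorem 5.5.** *There are constants $c,C_0>0$ such that the following holds. Let $H\ge5$, $\ell\ge C_0H$, $\varepsilon\le c2^{-H/2}$ and $\rho\le1/40$. There are a finite state space and a class $\Pi$ of at most $2^\ell$ two-action policies for which every $\rho$-replicable $(\varepsilon,0.1)$-PAC estimator on deterministic MDPs needs $\Omega((2^H/H+\rho^{-2})\ell^2/\varepsilon^2)$ episodes.*

Let $A=2^{H-4}$, and identify $[A]$ with $\{0,1\}^{H-4}$. Given a code $Y\subseteq[A]^S$ and a bandit $\theta$, we first define a game.

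A *strategy* consists of a word $a\in[A]^S$ and functions $P_1,P_2,P_3:\{0,1\}^Y\to\{0,1\}$. A *challenge* consists of a uniform $s\in[S]$, a uniform $u\in[0,1]$, and one of the following tests, chosen uniformly. Each test draws queries $f_1,f_2,f_3$ and examines the answers $P_j(f_j)$.

1. **Equality.** Take $f_1=f_2=f_3$ uniform, and check that the answers agree.
2. **Dictatorship.** Apply the test of Lemma 2.3 to the three answers.
3. **Consistency.** Draw $f_1$ and $b:[A]\to\{0,1\}$ uniformly, and set $f_2(y)=f_3(y)=f_1(y)\oplus b(y(s))$. Check that $P_1(f_1)\oplus P_2(f_2)=b(a(s))$.

For a constant $\kappa\in(0,1)$, the payoff is
$$(1-\kappa)\,\mathbf 1[\text{the test passes}]+\kappa\,\mathbf 1\big[u\le(1+\tanh\theta_{s,a(s)})/2\big].$$
The *honest* strategy for $y\in Y$ uses $a=y$ and $P_j(f)=f(y)$. It always passes, so its expected payoff is $1-\kappa+\kappa V(y)$, where $V(y)$ is the bandit value.

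**Lemma 5.6 (Soundness).** *For a small absolute constant $\kappa$, every strategy has expected payoff at most $1-\kappa+\kappa V(\hat y)$, where $\hat y\in Y$ is a word nearest to $a$ in Hamming distance.*

*Proof.* Let $\eta$ be the rejection probability. By the equality test, $P_2$ and $P_3$ differ from $P_1$ on an $O(\eta)$ fraction of inputs. All queries are marginally uniform, so $P_1$ alone fails the dictator test with probability $O(\eta)$. Thus all three functions are $O(\eta)$-close to the dictator of some $y\in Y$.

In the consistency test, both answers equal those of this dictator except with probability $O(\eta)$. The dictator's answers are rejected with probability $\frac12\Pr_s[a(s)\ne y(s)]$. Hence $a$ is within relative distance $c_1\eta$ of $Y$, for an absolute constant $c_1$. The expected payoff is at most
$$(1-\kappa)(1-\eta)+\kappa\big(V(\hat y)+c_1\eta\big).$$
Take $\kappa=1/(1+c_1)$. ∎

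*Proof of Theorem 5.5.* Take $Y$ from Theorem 5.1 with accuracy $\varepsilon'=20\varepsilon/\kappa$. Let $n$ be any integer below the resulting lower bound for replicability $2\rho$. We use a set of $T$ tags, and $o(1)$ refers to $T\to\infty$ with all other parameters fixed. These error terms are uniform over $\theta$ and over estimators, so we may fix one large $T$.

**The MDP.** Each tag $t\in[T]$ has a hidden entry $\omega_t$, consisting of a challenge and uniform bits $p_1,\dots,p_{H-1}$. The entries are drawn independently, once and for all. An episode starts at a uniform tag.

The state at step $h$ contains the tag $t$ and the encrypted earlier actions $e_j=a_j\oplus p_j$ for $j<h$. It also contains a display, which shows:

- nothing at step $1$;
- the context $s$ at steps $2,\dots,H-3$, whose actions spell $a(s)$;
- the queries $f_1,f_2,f_3$, one at each of the last three steps, whose actions are the answers.

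The only reward is the payoff of the game, given at step $H$. Given $\omega$, the state determines all earlier actions, so this defines a deterministic MDP $M_{\theta,\omega}$. Let $\Pi$ consist of the policies that play honest strategies.

**The ideal environment.** Suppose instead that each episode draws a fresh entry. Write $\bar V(\pi)$ for the value in this environment. Whatever the policy does, $e=(e_1,\dots,e_{H-1})$ is uniform and independent of the tag and the challenge.

For fixed $(t,e)$, a policy's action at each step is a function of that step's display alone. It therefore defines a strategy, with a nearest word $\hat y(\pi,t,e)$ under a fixed rule for ties. By Lemma 5.6,
$$\bar V(\pi)\le1-\kappa+\kappa\,\mathbb E_{t,e}V(\hat y(\pi,t,e)).\tag{6}$$

**Comparing the environments.** Suppose an estimator succeeds with $n$ episodes. In two runs on $M_{\theta,\omega}$, all tags are distinct except with probability $2n^2/T$. Over the choice of $\omega$, the pair of runs is therefore $o(1)$-close to a pair of ideal runs.

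Condition on one run and on the entries it used. Its output $\hat\pi$ is then fixed, while all but $n$ entries are still fresh. The value $V(\hat\pi,M_{\theta,\omega})$ is an average over tags. By Hoeffding's inequality, it is within $\varepsilon/2$ of $\bar V(\hat\pi)$ with probability $1-o(1)$. The same holds for the honest policy of the best word for $\theta$.

So in the ideal environment the estimator is $(\rho+o(1))$-replicable, and with probability at least $0.9-o(1)$,
$$\bar V(\hat\pi)\ge1-\kappa+\kappa\max_{y\in Y}V(y)-2\varepsilon.\tag{7}$$

**The reduction.** A bandit learner can simulate an ideal episode using one bandit episode and unshared coins. It runs the estimator, draws $(t,e)$ from the seed, and outputs $\hat y(\hat\pi,t,e)$. This learner is $2\rho$-replicable. By (6), (7) and Markov's inequality, its output is $\varepsilon'$-optimal with probability at least $0.8-o(1)>3/4$. This contradicts Theorem 5.1. ∎

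Theorems 3.2 and 5.5 prove Theorem 1.2.

## 6 Lower Bounds for Model Classes

Both remaining results use *key MDPs* of horizon $H=q+2$. Such an MDP has a hidden list of distinct keys in $\{0,1\}^q$ and a uniform start state $w$. The first action chooses between *ask* and *open*, and the next $q$ actions spell a string $z$. The state records $w$ and the actions so far.

Opening $z$ gives reward $1$ if $z$ is a key, and $0$ otherwise. Asking gives no reward, but the final state may display a key. The last action has no effect.

Given an output policy, draw $w$ from the seed and follow the policy through the known first $q+1$ steps. If it opens $z$, we say that the run *names* $z$. Runs with equal outputs name the same string, if any. A $(1/4,1/4)$-PAC estimator names a key with probability at least $9/16$.

**Lemma 6.1 (Keys Cannot Be Guessed).** *Let the keys be a uniformly random list of $K'$ distinct strings, independent of the rule that selects which index to display. For each index $j$, an $n$-episode run names key $j$ without having seen it displayed with probability at most $(n+1)/(2^q-K'+1)$.*

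*Proof.* Fix all randomness except key $j$, which is then uniform over $2^q-K'+1$ strings. Consider the run in which this key is never accepted, halted just before index $j$ would be displayed. That run does not depend on key $j$, and it opens or names at most $n+1$ strings. Unless key $j$ is among them, the real run agrees with it until it halts. ∎

### 6.1 Proof of Theorem 1.4

Let $J=\lfloor1/(9\rho)\rfloor-1\ge1/(12\rho)$ and $q=\lceil\log_2(200NK^2/\rho^2)\rceil$. An MDP in the class is specified by keys $z_{i,b}$, for $i\in[K]$ and $b\in\{0,1\}$, and by integers $j_i\in\{0,\dots,J\}$.

The start state $w$ is uniform in $[NK]$. Asking at $w=i\le K$ displays $z_{i,1}$ with probability $\sin^2(\pi j_i/2J)$, and $z_{i,0}$ otherwise. Asking at any other state displays nothing. The bounds on $H$ and $\log|\mathfrak M|$ follow by counting.

**Upper bounds.** Asking $3N$ times reveals a key with probability at least $1-e^{-3}>0.95$, and always opening that key is optimal.

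With a generative model, sample the display at $w=1$ a total of $\lceil2/\rho^2\rceil$ times, and apply $\mathrm{CorrSamp}$ to the empirical distribution. Two empirical distributions have expected distance at most $\rho/2$, so this is $\rho$-replicable.

**Lower bound.** Suppose $n\le NK/(4000\rho^2)$ episodes suffice. Choose the keys and the $j_i$ uniformly. Given these and the seed, let $g_{i,b}$ be the probability of naming $z_{i,b}$.

A run depends on the $j_i$ only through $n$ independent pairs, each consisting of a start state and a potential display. Changing one $j_i$ by $1$ gives two laws for such a pair whose Hellinger affinity is
$$1-\frac{1-\cos(\pi/2J)}{NK}\ge1-\frac{\pi^2}{8J^2NK}.$$
The squared total variation distance between the runs is therefore at most $n\pi^2/(4J^2NK)<1/9$. So $g_{i,b}$ changes by less than $1/3$.

Fix $(i,b)$, and vary $j_i$ with everything else fixed. At one endpoint of its range, $z_{i,b}$ is never displayed. By Lemma 6.1, $g_{i,b}$ exceeds $1/3$ at that endpoint with probability at most $3\eta$, where $\eta=(n+1)/(2^q-2K+1)$. Our choice of $q$ gives $6K\eta\le1/32$.

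If the endpoint value is at most $1/3$ and some value is at least $2/3$, then one of the $J+1$ values lies in $[1/3,2/3]$. Hence
$$\mathbb E[g_{i,b}(1-g_{i,b})]\ge\frac2{9(J+1)}\big(\Pr[g_{i,b}\ge2/3]-3\eta\big).$$
Summing over $(i,b)$ and applying Lemma 2.1 gives
$$\rho\ge\frac2{9(J+1)}\Big(\frac9{16}-3\rho-\frac1{32}\Big)>\frac1{9(J+1)}\ge\rho,$$
a contradiction. ∎

### 6.2 Proof of Theorem 1.5

Following the formulation of episodic access in [HLYY25], we view each episode as a *record*: a table specifying the start state and the outcome of every action. The agent reads only the entries on its trajectory. The data universe consists of all records possible under some MDP in the class, and one dataset may mix records from different MDPs.

An algorithm $\mathcal L$ is *$(\alpha,\beta)$-differentially private* if
$$\Pr[\mathcal L(\mathcal T)\in E]\le e^\alpha\Pr[\mathcal L(\mathcal T')\in E]+\beta$$
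for every set $E$ of policies and all datasets $\mathcal T,\mathcal T'$ differing in one record.

Let $K=2^{\lfloor q/2\rfloor}$. An MDP in the class has $K$ keys, a uniform start state $w\in[K]$, and a permutation $\sigma_w$ of $[K]$ for each $w$. When the agent asks, the first $\log_2K$ bits of its string specify an index $r$, and key $\sigma_w(r)$ is displayed.

One episode reveals a key. With a generative model, querying the display for $w=r=1$ reveals the same key in every run. This proves item 1.

**The private learner.** Let $k=\lceil\log_2(2/\beta)\rceil$ and $n=\lceil10k/\alpha\rceil$. Let $\bot$ be a fixed policy that always asks.

With probability $0.1$, output $\bot$. Otherwise choose a uniform $k$-subset of the $n$ episodes. In the earliest of them, ask with a uniform index and receive a key $z$. In the others, open $z$. If all openings succeed, output the policy that always opens $z$, and otherwise output $\bot$. On any MDP in the class, this succeeds with probability $0.9$.

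Now take any dataset, and let $c(z)$ count the records in which $z$ is a key. Asking a record with a uniform index returns a uniform one of its keys. The probability of releasing $z$ is therefore exactly
$$\frac{0.9}K\cdot\binom{c(z)}k\Big/\binom nk.$$
We bound the effect of replacing one record on three kinds of outputs.

- Since $\sum_zc(z)=nK$, the strings with $c(z)<n/2$ have total probability at most $2^{1-k}\le\beta$.
- For any other string, the probability decreases by a factor of at most $c(z)/(c(z)-k)\le(1-\alpha/5)^{-1}\le e^\alpha$.
- The probability of $\bot$ is always at least $0.1$ and changes by at most $k/n\le\alpha/10$, hence by a factor of at most $e^\alpha$.

This proves item 2.

**Lower bound.** Choose the keys and permutations uniformly, and consider two runs of $n\ge1$ episodes each. Their start states are all distinct except with probability $2n^2/K$. At a fresh start state, the displayed index is uniform and independent of the past. The two runs therefore see a common key with probability at most $3n^2/K$.

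By Lemma 6.1, the probability that they name the same key is at most
$$\frac{3n^2}K+\frac{2K(n+1)}{2^q-K+1}=O\Big(\frac{n^2}K\Big).$$
For a $\frac12$-replicable $(1/4,1/4)$-PAC estimator, this probability is at least $9/16-1/2$. Hence $n=\Omega(\sqrt K)=\Omega(2^{H/4})$, proving item 3. ∎
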